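\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{\Large Optimal Kernel Change-Point Detection with Limited Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Kernel change-point detectors pay for their generality by storing a long window of data or a large set of random features. We determine how much storage is needed. Take any bounded kernel and any pre-change law, and let $\Sigma$ be the covariance operator of that law. For small changes of size $\delta$ in maximum mean discrepancy (MMD), average run length $e^L$ and $M$ bits of memory, the minimax detection delay is of order
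\[
\delta^{-2}\Big\{L\|\Sigma\|+\sqrt L\,\|\Sigma\|_{\HS}+\tr\Sigma\,\big(L/M+\sqrt{L/M}\big)\Big\},
\]
up to one logarithmic factor in $M$. The lower bound holds for all detectors. The upper bounds come from redrawing random features as the data arrive. In particular, for every translation-invariant kernel in every dimension, a CUSUM that holds \emph{one} random Fourier feature at a time attains the worst-case optimal delay $L/\delta^2$, and its null run length is exactly distribution-free. Earlier guarantees of this order need a window or a feature set of size polynomial in $1/\delta$. We also find the tradeoff between memory and delay for smooth densities, the one-pass memory and sample tradeoff for uniformity testing, and a two-sample test with MMD separation $n^{-1/2}$ that uses $O(n\log^2n)$ feature evaluations.}

\medskip
{\small\noindent\textbf{Keywords:} Change-point detection; Maximum mean discrepancy; Random features; Memory lower bounds.}

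\medskip
{\small\noindent\textbf{Subject Classifications:} Primary 62L10; Secondary 62G10, 68W27.}

\section{INTRODUCTION}

Independent observations $X_1,X_2,\dots$ follow a law $P$ up to an unknown time $\tau$ and a law $Q$ afterwards. A detector should stop soon after $\tau$ and seldom before it. When both laws are known, the CUSUM of Page (1954) does this with asymptotically minimal delay (Lorden, 1971), and it carries a single number from one observation to the next.

When $Q$ is arbitrary and $P$ is known only through reference data, a common approach is to monitor the maximum mean discrepancy (MMD) of Gretton et al.\ (2012). Its cost is the main obstacle. Li, Xie, Dai and Song (2019) introduced the scan $B$-statistic to reduce that cost, and derived approximations to its false-alarm rate. Many cheaper statistics have followed. The underlying design question has remained open: \emph{with a given budget, how quickly can a nonparametric change be detected?} In particular, can a recursion as cheap as Page's be as quick as the full MMD statistic?

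This paper answers the question for memory. Our main result, Theorem~\ref{thm:main}, gives the order of the minimax delay for small changes, for each bounded kernel, each $P$ and each budget. Three norms of the covariance operator of $P$ appear. The operator and Hilbert--Schmidt norms give the delay with unlimited memory. The trace gives the price of having only $M$ bits.

The detectors rest on one idea. The squared MMD is the mean squared signal of a random feature. This mean may come from many weak features or from a few strong ones, so a small fixed set of features can miss it. A strong feature, however, can be recognized from a short stretch of data. If features are replaced at all time scales, a rare feature is found in the time that its strength saves. This gives a one-feature CUSUM (Theorem~\ref{thm:cusum}), a scan that adapts to the size of the change (Theorem~\ref{thm:scan}), and an offline test of nearly linear cost (Theorem~\ref{thm:offline}). None of them needs a condition on dimension, support or smoothness.

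For smooth densities we determine the whole tradeoff (Theorem~\ref{thm:holder}). Up to logarithms, random features are optimal below an explicit memory level, and blocks of stored observations, as used in $B$-statistics, are optimal above it. No other design improves on both.

\subsection{Related Work}

Let $\gamma$ be the required average run length and $\delta$ the MMD of the change. The scan $B$-statistic builds on the block test of Zaremba, Gretton and Blaschko (2013). Wei and Xie (2026) scan over block sizes, and their delay analysis uses a window at least as long as the delay. The kernel CUSUM of Flynn and Yoo (2019) has constant cost, but its bounds give a delay of order $\delta^{-4}\log\gamma$.

Random Fourier features (Rahimi and Recht, 2007) are used for change detection by Keriven, Garreau and Poli (2020) and Jiang and Bodenham (2026). The closest work is that of Kalinke and Gavioli-Akilagun (2025). They combine fixed features with dyadic windows and obtain the optimal dependence $\delta^{-2}$ without reference data. Their guarantee assumes compact support in $\mathbb R^d$ and asks for at least of order $d\delta^{-4}$ features. We use reference data, as Li et al.\ do, and need one feature.

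For offline testing, Choi and Kim (2024) show that a fixed number of Fourier features is not enough, and recover minimax rates with a growing number. The nearly linear-time tests of Domingo-Enrich, Dwivedi and Mackey (2023) and Carrell et al.\ (2025) have guarantees that depend on tails, dimension or eigenvalue decay. Choi, Pandey and Sarkar (2026) match the power of the quadratic-time test in subquadratic time when $d=o(\log n/\log\log n)$. Ahle et al.\ (2020) sketch the Gaussian kernel on data of bounded radius.

Without a memory constraint, the roles of the operator and Hilbert--Schmidt norms in mean testing are known; see Blanchard and Fermanian (2023). The testing rates for smooth densities are classical (Ingster and Suslina, 2003). Bhattacharyya and Ramdas (2026) obtain first-order optimal delays as $\gamma\to\infty$. Our bounds are nonasymptotic and uniform over the alternatives.

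Diakonikolas, Gouleakis, Kane and Rao (2019) and Canonne and Yang (2024) study uniformity testing with little memory; we compare with them in Section~\ref{sec:holder}. A square-root dependence on the number of bits is known for noninteractive distributed testing in Gaussian models (Acharya, Canonne and Tyagi, 2020; Szab\'o, Vuursteen and van Zanten, 2023).

Several of our tools are borrowed. Sharing effort between frequent weak signals and rare strong ones is Levin's work investment strategy (see Goldreich, 2017). Dai et al.\ (2014) draw fresh features during stochastic optimization. Xu, Mei and Moustakides (2021) switch data streams when a CUSUM returns to zero. Our window test is a version of the cross statistic of Shekhar, Kim and Ramdas (2022). The lower bound uses the choice of change time in Lai (1998), accumulates information one sample at a time as Diakonikolas et al.\ do, and bounds a conditional score in the manner of Barnes, Han and \"Ozg\"ur (2020).

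Throughout, $\gamma\ge3$ and $L=\log\gamma$. The letters $c$ and $C$ denote positive constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. Constants are absolute unless we say otherwise. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. We write $\E[Y;G]=\E[Y\mathbf 1_G]$ and $x^+=\max(x,0)$.

\section{BACKGROUND}

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal F$. Then
\[
\MMD(P,Q)=\sup_{\|f\|_{\mathcal F}\le1}(\E_Qf-\E_Pf).
\]
The covariance operator $\Sigma_P$ on $\mathcal F$ is defined by $\langle f,\Sigma_Pf\rangle=\Var_Pf$. Its trace is $\E k(X,X)-\E k(X,X')\le1$, where $X,X'\sim P$ are independent.

We say that $k$ has \emph{bounded random features} if
\begin{equation}\label{eq:features}
k(x,y)=\E_\omega[\varphi_\omega(x)\varphi_\omega(y)],\qquad |\varphi_\omega|\le\sqrt2 ,
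\end{equation}
with $\varphi_\omega(x)$ jointly measurable. After multiplying by a fair sign, we may assume that $\varphi_\omega$ and $-\varphi_\omega$ have the same law. By Bochner's theorem, every continuous translation-invariant kernel on $\mathbb R^d$ has this form. The feature is a cosine with random frequency and phase, and it costs $O(d)$ operations to evaluate.

At time $t$ the detector sees $X_t$ and one fresh point $X_t'\sim P$ from the reference pool. Put
\[
g_\omega(x,x')=\frac{\varphi_\omega(x)-\varphi_\omega(x')}{\sqrt8}\in[-1,1],
\qquad \mu(\omega)=\E_{Q\otimes P}\,g_\omega .
\]
With $\Delta=\MMD(P,Q)$, equation \eqref{eq:features} and the symmetry give
\begin{equation}\label{eq:mu}
\E\mu^2=\Delta^2/8,\qquad \E(\mu^+)^2=\Delta^2/16 .
\end{equation}
We let $Z_t(\omega)\in\{-1,1\}$ be a random sign with conditional mean $g_\omega(X_t,X_t')$. Each such sign is drawn with independent randomness.

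The \emph{average run length} (ARL) of a stopping time $T\ge1$ is its mean when there is no change. The \emph{expected detection delay} is that of Pollak (1985),
\[
\EDD(T;Q)=\sup_{\tau\ge0}\E_\tau[T-\tau\mid T>\tau],
\]
where the supremum is over $\tau$ with $\PP(T>\tau)>0$. Our upper bounds hold conditionally on any history up to time $\tau$. All results therefore also hold for Lorden's worst-case delay.

An \emph{$M$-bit detector} has a state $S_t$ in a set of at most $2^M$ elements, where $M\ge1$. The state is updated by
\[
S_t=F_t(S_{t-1},X_t,X_t',\xi),
\]
and $T$ is the time of entry into an absorbing alarm state. Here $\xi$ is a read-only random tape, independent of the data. The measurable maps $F_t$ are arbitrary and may depend on $P$, $\gamma$ and the class of alternatives. Only what is remembered about the data is charged.

\section{RECURSIVE KERNEL STATISTICS}

\subsection{Online Detection with One Feature}\label{sec:cusum}

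Let $\delta\in(0,1]$ be the smallest change of interest, and put $L_\delta=\log(\gamma/\delta)$. The \emph{one-feature CUSUM} runs in cycles. At the start of a cycle, set $W=0$, draw a feature $\omega$, and independently draw $\theta$ uniformly from $[\delta/8,1]$. For each new observation, update
\begin{equation}\label{eq:cusum}
W\leftarrow W+\theta Z_t(\omega)-\theta^2/2 .
\end{equation}
Raise the alarm if $W\ge L$. Otherwise, begin a new cycle if $W\le0$ or if the cycle has lasted $N_\theta=\lceil128L_\delta/\theta^2\rceil$ steps. The procedure stores $\omega$, $\theta$ and two counters.

\subsection{Online Detection with $r$ Features or $r$ Stored Pairs}\label{sec:scan}

Both of our scans use the following \emph{window test}. Its input is a list of $n$ vectors $z_t$ in a Hilbert space, a block size $B$ such that $2B$ divides $n$, and a threshold $b\ge1$. Cut the window into blocks of length $2B$. In each block, let $\bar z$ be the average of the first $B$ vectors, and compute the score $Y_t=\langle\bar z,z_t\rangle$ for each of the last $B$. The test rejects if
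\begin{equation}\label{eq:test}
\sum_tY_t>\Big(2b\sum_tY_t^2\Big)^{1/2},
\end{equation}
where the sums run over all $n/2$ scores.

For each $j=1,\dots,J$, cut time into consecutive windows of length $n=2^j$. A scan applies \eqref{eq:test} with $b=\log(2\gamma)$ to every window and stops at the first rejection.

\medskip\noindent\textbf{Feature scan.} For each window, draw \emph{new} independent features $\omega_1,\dots,\omega_r$. Take $z_t=r^{-1/2}(Z_t(\omega_1),\dots,Z_t(\omega_r))$ and $B=n/2$. Each scale needs $r$ integer counters and two integer accumulators. The total memory is $O(rJ^2)$ bits.

\medskip\noindent\textbf{Block scan.} Let $r$ be a power of two. Take $z_t=k(X_t,\cdot)-k(X_t',\cdot)$ and $B=\min(r,n/2)$. Each scale stores at most $r$ pairs of points. This is a self-normalized relative of the $B$-statistic, and it does not need \eqref{eq:features}.

\subsection{Offline Testing}\label{sec:offline}

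Suppose $n\ge2$ pairs from $Q\otimes P$ and a level $\alpha\le1/e$ are given. For each $i=0,\dots,\lfloor\log_2n\rfloor$, form $2^i$ disjoint windows of length $n_i=\lfloor n2^{-i}\rfloor$, and draw $i+1$ new features for each window. Reject $P=Q$ if, for some feature $\omega$, the sum of $g_\omega(X_t,X_t')$ over its window exceeds $\sqrt{2n_ib_i}$, where $b_i=\log\{(i+1)2^{2i+1}/\alpha\}$.

\section{FALSE ALARMS AND DETECTION DELAY}

In this section $k$ has bounded random features, and $P$ and $Q$ are arbitrary.

\begin{theorem}[ARL and EDD of the one-feature CUSUM]\label{thm:cusum}
When there is no change, the law of the stopping time of Section~\ref{sec:cusum} depends only on $\gamma$ and $\delta$, and its mean is at least $\gamma$. If $\MMD(P,Q)\ge\delta$, then
\[
\EDD(T;Q)\le C\,\frac{\log(\gamma/\delta)}{\delta^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cusum}. Its main point is short. A feature with signal $\mu$ receives a step size $\theta\le\mu$ with probability about $\mu$. The walk then escapes from zero with probability about $\mu$. A cycle therefore succeeds with probability about $\E(\mu^+)^2$, which is a multiple of the squared MMD. Theorem~\ref{thm:main} below, applied to a fixed two-point law $P$, shows that the order $L/\delta^2$ cannot be improved with any amount of memory.

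The scans do not need $\delta$, and they benefit from small covariance operators.

\begin{theorem}[ARL and EDD of the scans]\label{thm:scan}
Both scans have ARL at least $\gamma$ under every $P$. Let $\Delta=\MMD(P,Q)>0$ and $\Sigma=\Sigma_P+\Sigma_Q$, and put
\begin{align*}
n_F&=L+\frac{L(\|\Sigma\|+1/r)+\sqrt{L(\|\Sigma\|_{\HS}^2+1/r)}}{\Delta^2},\\
n_B&=L+\frac{L\|\Sigma\|+\sqrt L\,\|\Sigma\|_{\HS}}{\Delta^2}+\frac{L\|\Sigma\|_{\HS}^2}{r\Delta^4}.
\end{align*}
There is a constant $C$ such that the feature scan has $\EDD\le Cn_F$ whenever $2^J\ge Cn_F$, and the block scan has $\EDD\le Cn_B$ whenever $2^J\ge Cn_B$.
\end{theorem}

The proof is in Appendix~\ref{app:scan}. With $r=1$, the feature scan holds $J$ features. Its delay is then $O(L/\Delta^2)$ simultaneously for all changes with $\Delta^2\ge CL2^{-J}$.

\begin{remark}
The proof uses only three-wise independence of the features within a window. If a feature is generated from a uniform point of a torus, one may use the points $V_0+aV_1+a^2V_2$, $1\le a\le r$, with $V_0,V_1,V_2$ independent and uniform. An implementation without a random tape then stores three seeds per scale.
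\end{remark}

\begin{theorem}[Level and power of the offline test]\label{thm:offline}
The test of Section~\ref{sec:offline} has level $\alpha$ and uses $O(n\log^2n)$ feature evaluations. Its power is at least $0.9$ whenever $\MMD^2(P,Q)\ge C\log(1/\alpha)/n$.
\end{theorem}

This is the worst-case separation rate of the quadratic-time MMD test. The proof is in Appendix~\ref{app:offline}.

\section{OPTIMAL DELAY UNDER A MEMORY BUDGET}

\subsection{Every Kernel and Every Pre-Change Law}

We now drop assumption \eqref{eq:features}. Fix $k$ and $P$ with $\Sigma_P\ne0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_P$. Let $K_*$ be the least integer with $\lambda_1+\dots+\lambda_{K_*}\ge\frac12\tr\Sigma_P$, and put $\lambda_*=\lambda_{K_*}$. The alternatives are
\[
\mathcal Q_\delta=\{Q:\ \MMD(P,Q)\ge\delta,\ dQ/dP\le2\}.
\]
Let $\EDD^*(M)$ be the infimum of $\sup_{Q\in\mathcal Q_\delta}\EDD(T;Q)$ over all $M$-bit detectors with ARL at least $\gamma$ under $P$. Define
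\begin{equation}\label{eq:psi}
\Psi(M)=\frac1{\delta^2}\bigg\{L\|\Sigma_P\|+\sqrt L\,\|\Sigma_P\|_{\HS}+\tr\Sigma_P\bigg(\frac LM+\sqrt{\frac LM}\bigg)\bigg\}.
\end{equation}

\begin{theorem}[Minimax delay with $M$ bits]\label{thm:main}
Let $0<\delta\le\lambda_*^{5/4}/10$, $\gamma\ge e^{30}\delta^{-5}$ and $\ell=\log(L/\delta)$. For every integer $M\ge1$,
\[
\EDD^*(M)\ge c\,\Psi(M)\qquad\text{and}\qquad \EDD^*(CM\ell)\le C\,\Psi(M).
\]
The constants do not depend on $k$ or $P$. If $k$ has bounded random features and $\tr\Sigma_P\ge1/10$, then the feature scan with $r=M$ and $J=\lceil C\ell\rceil$ also has delay at most $C\Psi(M)$ on $\mathcal Q_\delta$. It uses $O(M\ell^2)$ bits and no knowledge of $P$.
\end{theorem}

The condition on the trace holds for the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$ whenever $\sigma$ is at most the median distance between two points from $P$. Indeed, the trace is then at least $(1-e^{-1/2})/2$.

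The memory terms in \eqref{eq:psi} are dominated by the others once $M$ reaches the effective dimension $(\tr\Sigma_P)^2/\|\Sigma_P\|_{\HS}^2$. That many counters suffice, however small the change and however large the ARL. By contrast, a window that covers the delay grows like $\delta^{-2}$.

The proof is in Appendix~\ref{app:main}. For the lower bound, we place a prior on $Q$ and follow the relative entropy between the laws of the state with and without a change. It can grow only as fast as the state helps to predict the next observation. Integration by parts expresses that prediction as the conditional mean of a score vector, and an $M$-bit state can shift such a mean by only about $\sqrt M$ standard deviations.

\subsection{Smooth Densities}\label{sec:holder}

For larger changes, a few stored observations can carry more information than a few counters. We determine when this happens in the standard nonparametric model.

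Fix $s>0$, $d\ge1$ and $A_0>1$. Let $\mathcal H$ be the set of densities on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A_0$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $A_0$. For $K=\varepsilon^{-d/s}$, put
\[
\Phi(M)=\frac1{\varepsilon^2}\bigg[L+\sqrt{KL}+\frac{KL}M+K\min\bigg\{\sqrt{\frac LM},\ \frac L{M\varepsilon^2}\bigg\}\bigg].
\]

\begin{theorem}[Memory and delay for smooth densities]\label{thm:holder}
Let $0<\varepsilon\le c$, $\gamma\ge e^{30}(K/\varepsilon^2)^3$, and let $M\ge1$ be an integer. The constants here depend only on $s,d,A_0$.
\begin{enumerate}
\item[(a)] Let $p$ be the uniform density. Every $M$-bit detector with ARL at least $\gamma$ under $p$ has delay at least $c\,\Phi(M\log^2K)$ for some $q\in\mathcal H$ with $\|p-q\|_2\ge\varepsilon$.
\item[(b)] One of the two scans, applied to a histogram kernel, uses $O(M\log^2(L/\varepsilon))$ bits, has ARL at least $\gamma$ under every law, and has delay at most $C\Phi(M)$ for all $p,q\in\mathcal H$ with $\|p-q\|_2\ge\varepsilon$.
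\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:holder}. The feature scan attains the bound for $M\le L\varepsilon^{-4}$, and the block scan attains it for larger $M$.

To read the formula, let $\gamma$ be polynomial in $1/\varepsilon$ and ignore logarithms. With logarithmic memory the delay is $\varepsilon^{-2-d/s}$, the sample size needed to \emph{estimate} $q$. The faster testing rate $\varepsilon^{-2-d/(2s)}$ is available exactly when
\[
M\gtrsim\varepsilon^{-\min\{d/s,\ 2+d/(2s)\}}.
\]

\begin{corollary}[Uniformity testing]\label{cor:unif}
Let $K\ge2$ be an integer and $\varepsilon\le1/2$. Suppose a one-pass $M$-bit algorithm distinguishes the uniform law on $2K$ letters from every law at total variation distance at least $\varepsilon/2$, with errors at most $1/3$. Then its sample size satisfies
\[
n\gtrsim\frac{\sqrt K}{\varepsilon^2}+\min\Big\{\frac K{\varepsilon^2\sqrt{M'}},\ \frac K{\varepsilon^4M'}\Big\},\qquad M'=M\log^2(2K).
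\]
The same expression with $M$ in place of $M'$ is attained with $O(M\log(K/\varepsilon))$ bits.
\end{corollary}

Algorithms with these rates are due to Diakonikolas et al.\ (2019) and Canonne and Yang (2024). The lower bounds of the former are of order $K/(M\varepsilon^2)$ in general, and $K\log K/(M\varepsilon^4)$ when $M$ is polynomially large. We are not aware of an earlier lower bound that matches over the whole range.

\section{DISCUSSIONS}

Some questions remain. (1) The two bounds of Theorem~\ref{thm:main} differ in memory by the factor $\ell$, which is the length of a counter. (2) That theorem concerns small changes. Theorem~\ref{thm:holder} shows that a further regime can appear for larger ones, and we do not have a formula covering it for every $P$. (3) Redrawing a feature requires new reference points. Without them, the detector must also remember $P$, and the optimal combination of time and memory may be different. (4) We have assumed independent data, and have not optimized constants or tested the procedures numerically. The threshold of the one-feature CUSUM can be calibrated once for all kernels and all $P$ by simulating fair coins.

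\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Acharya, J., Canonne, C., and Tyagi, H. (2020). Distributed signal detection under communication constraints. \emph{COLT}.
\item Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. \emph{SODA}.
\item Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30.
\item Barnes, L., Han, Y., and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21.
\item Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
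\item Blanchard, G. and Fermanian, J.-B. (2023). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In \emph{Foundations of Modern Statistics}. Springer.
\item Canonne, C. and Yang, J. (2024). Simpler distribution testing with little memory. \emph{SOSA}.
\item Carrell, A., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. (2025). Low-rank thinning. \emph{ICML}.
\item Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. Preprint.
\item Choi, I., Pandey, S., and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
\item Dai, B., Xie, B., He, N., Liang, Y., Raj, A., Balcan, M.-F., and Song, L. (2014). Scalable kernel methods via doubly stochastic gradients. \emph{NIPS}.
\item Diakonikolas, I., Gouleakis, T., Kane, D., and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. \emph{COLT}.
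\item Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. \emph{AISTATS}.
\item Flynn, T. and Yoo, S. (2019). Change detection with the kernel cumulative sum algorithm. arXiv:1903.01661.
\item Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{JMLR} 13.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jiang, Q. and Bodenham, D. (2026). Adaptive online kernel changepoint detection. arXiv:2609.22545.
\item Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.
\item Keriven, N., Garreau, D., and Poli, I. (2020). NEWMA: a new method for scalable model-free online change-point detection. \emph{IEEE Trans. Signal Process.} 68.
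\item Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44.
\item Li, S., Xie, Y., Dai, H., and Song, L. (2019). Scan $B$-statistic for kernel change-point detection. \emph{Sequential Analysis} 38. arXiv:1507.01279.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41.
\item Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13.
\item Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NIPS}.
\item Shekhar, S., Kim, I., and Ramdas, A. (2022). A permutation-free kernel two-sample test. \emph{NeurIPS}.
\item Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\item Szab\'o, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.} 51.
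\item Wei, S. and Xie, Y. (2026). Online kernel CUSUM for change-point detection. \emph{J. R. Stat. Soc. B}.
\item Xu, Q., Mei, Y., and Moustakides, G. (2021). Optimum multi-stream sequential change-point detection with sampling control. \emph{IEEE Trans. Inform. Theory} 67.
\item Zaremba, W., Gretton, A., and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. \emph{NIPS}.
\end{list}}

\appendix

\section{PROOF OF THEOREM \ref{thm:cusum}}\label{app:cusum}

Suppose first that there is no change. Given the past and the current feature, $Z_t$ is a fair sign, so the law of $T$ does not involve $P$ or $k$. Since $\cosh\theta\le e^{\theta^2/2}$, the process $e^W$ is a supermartingale within a cycle. By the maximal inequality, a cycle ends in an alarm with probability at most $1/\gamma$. Cycles are independent and last at least one step, so the ARL is at least $\gamma$.

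Now consider a cycle that starts after the change. Given $(\omega,\theta)$, its signs $Z_1,Z_2,\dots$ are i.i.d.\ with mean $\mu=\mu(\omega)$. Write $V_t=\sum_{i\le t}(Z_i-\theta/2)$, so that $W=\theta V_t$, and let $N=N_\theta$.

\medskip\noindent\textbf{Probability of an alarm.} Suppose $\theta\le\mu$. The steps of $V$ are at most $1$ and have mean at least $\mu/2$. Hence $V_n$ is at most the number of strict new maxima up to time $n$. By time reversal, a strict new maximum occurs at time $t$ with probability $\PP(V_1,\dots,V_t>0)$. Therefore
\[
\sum_{t\le n}\PP(V_1,\dots,V_t>0)\ge n\mu/2 .
\]
Letting $n\to\infty$ shows that $V$ stays positive forever with probability at least $\mu/2$. Also $\theta\,\E V_N\ge N\theta^2/2\ge2L$, so Hoeffding's inequality gives
\[
\PP(\theta V_N<L)\le e^{-N\mu^2/32}\le e^{-4L_\delta}\le\delta/81\le\mu/4 .
\]
The cycle thus ends in an alarm with probability at least $\mu/4$.

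The density of $\theta$ is at least $1$, and $x(x-y)^+\ge(x^2-y^2)/2$ for $x,y\ge0$. By \eqref{eq:mu}, the unconditional alarm probability $\pi$ of a cycle satisfies
\[
\pi\ge\tfrac14\E[\mu^+(\mu-\delta/8)^+]\ge\tfrac18\big(\Delta^2/16-\delta^2/64\big)\ge3\Delta^2/512 .
\]

\noindent\textbf{Length of a cycle.} Call the length $\eta$, and condition again on $(\omega,\theta)$. If $\mu\le\theta/4$, then $V_\eta\ge-3/2$ and Wald's identity give $\E\eta\le6/\theta$.

If $\mu>\theta/4$, note that $\eta>t$ requires the first $t$ partial sums of the $Z_i$ to be positive. By the ballot theorem, this has probability $t^{-1}\E(Z_1+\dots+Z_t)^+\le\mu+t^{-1/2}$. Hence
\[
\E\eta\le1+N\mu+2\sqrt N\lesssim L_\delta\,\mu/\theta^2 .
\]
We add the two bounds and average over $\theta$ and $\omega$. Since $\E|\mu|\le\Delta$ and $\Delta\ge\delta$,
\[
\E\eta\lesssim\log(8/\delta)+L_\delta\Delta/\delta\lesssim L_\delta\Delta/\delta .
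\]

The cycle in progress at time $\tau$ ends within $N_{\delta/8}$ steps. The later cycles are i.i.d., so Wald's identity gives $\EDD\le N_{\delta/8}+\E\eta/\pi\lesssim L_\delta/\delta^2$. \qed

\section{PROOF OF THEOREM \ref{thm:scan}}\label{app:scan}

We first study one window, then the effect of redrawing features, and finally the required moments.

\subsection{Step One: A Single Window}

\begin{lemma}[Level and power of the window test]\label{lem:window}
Let $z_1,\dots,z_n$ be i.i.d.\ and bounded, with mean $u$ and covariance $\Gamma$. If $z_t$ and $-z_t$ have the same law, then \eqref{eq:test} holds with probability at most $e^{-b}$. If $u\ne0$ and
\[
N\|u\|^4\ge64\,b\,v,\qquad\text{where } N=n/2,\quad v=\|u\|^4+2\langle u,\Gamma u\rangle+B^{-1}\tr\Gamma^2,
\]
then \eqref{eq:test} holds with probability at least $3/4$.
\end{lemma}

\begin{proof}
In the symmetric case, condition on the first halves of all blocks and on all $|Y_t|$. The signs of the nonzero scores are independent and fair, and Hoeffding's inequality gives the first claim.

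In general, $\E Y_t=\|u\|^2$ and
\[
\E Y_t^2=\|u\|^4+(1+B^{-1})\langle u,\Gamma u\rangle+B^{-1}\tr\Gamma^2\le v.
\]
The scores in one block sum to $B\langle\bar z,\bar z'\rangle$, where $\bar z'$ is an independent copy of $\bar z$. Thus
\[
\Var\sum_t Y_t=N\big(2\langle u,\Gamma u\rangle+B^{-1}\tr\Gamma^2\big)\le Nv.
\]
By Chebyshev's inequality, $\sum Y_t\le N\|u\|^2/2$ has probability at most $1/16$. By Markov's inequality, $2b\sum Y_t^2>N^2\|u\|^4/4$ has probability at most $1/8$.
\end{proof}

When there is no change, exchanging $X_t$ and $X_t'$ shows that $z_t$ is symmetric, given the features, in both scans. At most $t$ windows end by time $t$, so $\PP(T\le t)\le t/(2\gamma)$. Summing $\PP(T>t)$ over $t\ge0$ gives $\E T\ge\gamma$.

For the block scan after the change, $\|u\|=\Delta$ and $\Gamma=\Sigma$. Hence
\[
v\le\Delta^4+2\|\Sigma\|\Delta^2+\|\Sigma\|_{\HS}^2(1/r+1/N).
\]
The lemma applies to a dyadic length $n$ of order $n_B$. A new window of that length starts within $n$ steps of $\tau$, and successive windows reject independently with probability at least $3/4$. So $\EDD\le3n$.

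\subsection{Step Two: Redrawing the Features}

Now let $B=n/2$, and let the mean $u$ and covariance $\Gamma$ of $z_t$ depend on features drawn independently for each window. Put $U=\|u\|^2$.

\begin{lemma}[Delay with redrawn features]\label{lem:redraw}
Suppose that, after the change,
\begin{equation}\label{eq:moments}
\E U=\rho>0,\qquad \E U^2\le a\rho,\qquad \E\langle u,\Gamma u\rangle\le a\rho,\qquad \E[U\tr\Gamma^2]\le h\rho .
\end{equation}
Let $A=6144\,ab+64\sqrt{bh}$.
\begin{enumerate}
\item[(a)] If $2^J\ge8A/\rho$, the scan over all $J$ scales has $\EDD\le48A/\rho$.
\item[(b)] If also $\E U^2\le3\rho^2$, a single window of any even length $n\ge8A/\rho$ rejects with probability at least $1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the event
\[
G=\{\rho/8\le U\le8a,\quad \langle u,\Gamma u\rangle\le8aU,\quad \tr\Gamma^2\le8h\}.
\]
By \eqref{eq:moments}, the failure of each of the four inequalities contributes at most $\rho/8$ to $\E U$. Hence
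\begin{equation}\label{eq:good}
\E[U;G]\ge\rho/2 .
\end{equation}
On $G$ we have $v\le24aU+8h/N$. Call a window of length $n$ \emph{good} if its features satisfy $G$ and $nU\ge A$. Given its features, a good window rejects with probability at least $3/4$ by Lemma~\ref{lem:window}.

For (b), the window is good whenever $G$ holds. By \eqref{eq:good} and the Cauchy--Schwarz inequality, $\PP(G)\ge1/12$.

For (a), let $j_0$ be the least integer with $2^{j_0}\ge8A/\rho$. On $G$ we have $\rho/8\le U<A$. So the least $j$ with $2^jU\ge A$ lies in $\{1,\dots,j_0\}$ and satisfies $2^{-j}\ge U/(2A)$. Inside one window of length $2^{j_0}$, the expected number of good windows of all scales is therefore
\[
\sum_{j=1}^{j_0}2^{j_0-j}\,\PP(G,\ 2^jU\ge A)\ge2^{j_0}\,\frac{\E[U;G]}{2A}\ge2 .
\]
Different windows have independent features, so at least one is good with probability at least $1-e^{-2}$. Given all the features, choose one good window. It rejects with probability at least $3/4$. Thus each complete post-change window of length $2^{j_0}$ contains a rejection with probability at least $1/2$, independently of the past. It follows that $\EDD\le3\cdot2^{j_0}\le48A/\rho$.
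\end{proof}

\subsection{Step Three: Moments}

Let $z_t=r^{-1/2}(Z_1,\dots,Z_r)$, where $Z_i$ is an unbiased rounding of $g_{\omega_i}(X_t,X_t')$ and the roundings are conditionally independent. Write $\mu_i$ and $v_i$ for the mean and variance of $Z_i$ given $\omega_i$, and put $c_{ij}=\operatorname{Cov}(g_{\omega_i},g_{\omega_j})$. Then $U=r^{-1}\sum\mu_i^2$, $\Gamma_{ii}=v_i/r$, and $\Gamma_{ij}=c_{ij}/r$ for $i\ne j$. With $\rho=\E\mu_1^2$,
\begin{equation}\label{eq:expand}
\begin{aligned}
\E U^2&=(1-1/r)\rho^2+r^{-1}\E\mu_1^4,\\
\E\langle u,\Gamma u\rangle&=(1-1/r)\E[\mu_1\mu_2c_{12}]+r^{-1}\E[\mu_1^2v_1],\\
\E[U\tr\Gamma^2]=\E[\mu_1^2\tr\Gamma^2]&\le\rho\,\E c_{12}^2+3r^{-1}\max_{i,j}\E[\mu_1^2v_iv_j].
\end{aligned}
\end{equation}
In the last line, at most $3r$ entries of $\Gamma$ lie on the diagonal or in the first row or column, and we bound them by $\Gamma_{ij}^2\le v_iv_j/r^2$. The other entries are independent of $\omega_1$.

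For the feature scan, $|\mu_i|\le1$, $v_i\le1$ and $\rho=\Delta^2/8$. The map $\mathcal A f=\E_\omega[f(\omega)\varphi_\omega]$ is a contraction from $L^2(\omega)$ into $\mathcal F$ (Steinwart and Christmann, 2008, Theorem 4.21). The integral operator with kernel $c_{12}$ is $\mathcal A^*\Sigma\mathcal A/8$. Hence
\[
\E[\mu_1\mu_2c_{12}]\le\|\Sigma\|\rho,\qquad \E c_{12}^2\le\|\Sigma\|_{\HS}^2 .
\]
So \eqref{eq:moments} holds with $a=\rho+\|\Sigma\|+1/r$ and $h=\|\Sigma\|_{\HS}^2+3/r$. Then $A/\rho\lesssim n_F$, and Lemma~\ref{lem:redraw}(a) completes the proof. \qed

\section{PROOF OF THEOREM \ref{thm:offline}}\label{app:offline}

Scale $i$ uses at most $2n(i+1)$ feature evaluations, which gives the cost. By Hoeffding's inequality, the level is at most $\sum_i(i+1)2^ie^{-b_i}\le\alpha$.

Put $a_0=C_1\log(1/\alpha)/n$ and $a_i=(i+1)2^ia_0$. Call a feature of scale $i$ good if $(\mu^+)^2\ge a_i$. We have $n_i\ge n2^{-i-1}$ and $b_i\lesssim(i+1)\log(1/\alpha)$. For a large absolute constant $C_1$, Hoeffding's inequality shows that a good feature causes rejection with probability at least $0.95$.

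Since $a_{i+1}\le4a_i$ and the last $a_i$ is at least $1$, we have $\sum_ia_i\mathbf 1\{x\ge a_i\}\ge(x-a_0)/4$ for $0\le x\le1$. Scale $i$ has $a_i/a_0$ features. By \eqref{eq:mu}, the expected number of good features is therefore at least $(\Delta^2/16-a_0)/(4a_0)$. This is at least $3$ when $\Delta^2\ge208a_0$. The features are independent of each other and of the data, so the power is at least $0.95(1-e^{-3})>0.9$. \qed

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

The first four steps prove the lower bound, and the fifth proves the upper bounds. Write $\Lambda=\tr\Sigma_P\le1$.

\subsection{Step One: From Detection to Prediction}

Let $\psi=(\psi_1,\dots,\psi_K)$ be centered and orthonormal in $L^2(P)$. Let $w$ be a bounded random vector such that $dQ_w=(1+\langle w,\psi\rangle)\,dP$ is a probability law. Given $w$, let $X_1,\dots,X_n$ be i.i.d.\ from $Q_w$; we call their unconditional law the mixture. Define
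\[
I_n(M)=\sup_S\E\big\|\E[w\mid S]\big\|^2,
\]
where $S$ ranges over functions of $X_1,\dots,X_n$ with at most $2^M$ values.

\begin{lemma}[Growth of evidence]\label{lem:growth}
\begin{enumerate}
\item[(a)] Let an $M$-bit machine read $X_1,\dots,X_n$ once, with free access to a seed independent of $(w,X_1,\dots,X_n)$. The relative entropy of the law of the seed and final state under the mixture, with respect to their law under $P^n$, is at most $nI_n(M)$.
\item[(b)] Suppose $L\ge30$ and $n\le\sqrt\gamma$. Suppose an $M$-bit detector has ARL at least $\gamma$, and $\EDD(T;Q_w)\le n/2$ with probability at least $1/5$ over $w$. Then $nI_n(M)\ge L/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the seed, and let $D_t$ be the relative entropy between the two laws of $S_t$. Then $D_0=0$. Under $P^n$, the observation $X_t$ has law $P$ and is independent of $S_{t-1}$. Under the mixture, its conditional density given $S_{t-1}$ is $1+\langle\E[w\mid S_{t-1}],\psi\rangle$. Relative entropy is at most the $\chi^2$ divergence. Data processing and the chain rule therefore give
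\[
D_t\le D_{t-1}+\E\big\|\E[w\mid S_{t-1}]\big\|^2\le D_{t-1}+I_n(M).
\]
Sum over $t$ and average over the seed.

(b) With no change, there is a $\tau$ such that $\PP(T>\tau)>0$ and $\PP(T\le\tau+n\mid T>\tau)\le n/\gamma$. Otherwise we would have
\[
\E T\le n\sum_{i\ge0}\PP(T>in)<n\sum_{i\ge0}(1-n/\gamma)^i=\gamma .
\]
Take as seed the tape, all reference points and $X_1,\dots,X_\tau$, conditioned on $\{T>\tau\}$. Let the detector read the next $n$ observations. It ends in the alarm state with probability at most $\gamma^{-1/2}$ under $P^n$. By Markov's inequality, it does so with probability at least $\frac15\cdot\frac12$ under the mixture. By data processing, the relative entropy in (a) is at least $L/20-\log2\ge L/40$.
\end{proof}

\subsection{Step Two: A Family of Priors}

Let $K=K_*$, and let $e_j\in\mathcal F$ be orthonormal eigenvectors of $\Sigma_P$ for the eigenvalues $\lambda_j$. The functions $\psi_j=(e_j-\E_Pe_j)/\sqrt{\lambda_j}$, $j\le K$, are centered and orthonormal in $L^2(P)$. Bessel's inequality, applied to $k(x,\cdot)-\E_Pk(X,\cdot)$, gives $\sum_j\lambda_j\psi_j(x)^2\le4$. Hence
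\[
\|\psi(x)\|\le R:=2/\sqrt{\lambda_*}.
\]

Choose $\beta_j\ge0$ with $\sum_{j\le K}\lambda_j\beta_j^2=6\delta^2$, and let the $w_j$ be independent and uniform on $[-\beta_j,\beta_j]$. Then $\|w\|^2\le6\delta^2/\lambda_*$. Since $\delta\le\lambda_*/10$, we get $|\langle w,\psi\rangle|\le1/2$. Moreover,
\[
\MMD^2(P,Q_w)\ge\sum_{j\le K}(\E_{Q_w}e_j-\E_Pe_j)^2=\sum_{j\le K}\lambda_jw_j^2 .
\]
The last sum lies in $[0,6\delta^2]$ and has mean $2\delta^2$. So $Q_w\in\mathcal Q_\delta$ with probability at least $1/5$.

The definition of $K_*$ also gives
\begin{equation}\label{eq:half}
\sum_{j>K}\lambda_j^2\le\lambda_*\Lambda/2\le\sum_{j\le K}\lambda_j^2 .
\end{equation}

\subsection{Step Three: What $M$ Bits Can Predict}

\begin{lemma}[Bounds on prediction]\label{lem:predict}
For these priors,
\begin{equation}\label{eq:free}
I_n(M)\le\min\Big\{\sum_j\beta_j^2,\ n\sum_j\beta_j^4\Big\}.
\end{equation}
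If all $\beta_j$ equal $\beta$, then also
\begin{equation}\label{eq:limited}
I_n(M)\le\min\big\{2\beta^2M,\ 2\beta^4nM+10\beta^4R^2M^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa_j=(\beta_j^2-w_j^2)/2$. For any polynomial $F$, integration by parts gives $\E[w_jF(w)]=\E[\kappa_j\partial_jF(w)]$. Apply this to $F(w)=Q_w^n(S=y)$ for each value $y$ of $S$. The result is
\[
\E[w\mid S]=\E[V\mid S],\qquad V_j=\kappa_j\sum_{i=1}^n\frac{\psi_j(X_i)}{1+\langle w,\psi(X_i)\rangle}.
\]
Given $w$, the summands are i.i.d.\ and centered. For a unit vector $f\in\mathbb R^K$, each summand of $\langle f,V\rangle$ has variance at most $2\sum_j\kappa_j^2f_j^2\le\frac12\sum_j\beta_j^4f_j^2$. Jensen's inequality, applied to $w$ and to $V$, gives \eqref{eq:free}.

Now let all $\beta_j=\beta$, and put $H_y=-\log\PP(S=y)$. Since $S$ has at most $2^M$ values, $\E H_S\le M$ and $\PP(H_S>M+x)\le e^{-x}$. The latter gives $\E H_S^2\le5M^2$. For any bounded real variable $Y$ and any $x>0$, Jensen's inequality gives
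\begin{equation}\label{eq:jensen}
x\,\E[Y\mid S=y]\le H_y+\log\E e^{xY}.
\end{equation}

For $Y=\langle f,w\rangle$, Hoeffding's lemma gives $\log\E e^{xY}\le x^2\beta^2/2$. Optimizing over $x$ and $f$ yields $\|\E[w\mid S=y]\|^2\le2\beta^2H_y$. This proves the first bound in \eqref{eq:limited}.

For $Y=\langle f,V\rangle$, the summands have variance at most $\beta^4/2$ and absolute value at most $\beta^2R$. Bernstein's bound, applied given $w$ and then averaged, gives
\[
\log\E e^{xY}\le\frac{n\beta^4x^2}{4(1-\beta^2Rx)},\qquad 0<x<\frac1{\beta^2R}.
\]
Optimizing \eqref{eq:jensen} now yields $\|\E[V\mid S=y]\|\le\beta^2(\sqrt{nH_y}+RH_y)$. Square this and average over $y$ to obtain the second bound.
\end{proof}

\subsection{Step Four: Collecting the Terms}

Take an $M$-bit detector with ARL at least $\gamma$ and finite worst-case delay $D\ge1$ over $\mathcal Q_\delta$. Let $n=\lceil2D\rceil\le3D$. It suffices to show that $n\gtrsim\Psi(M)$.

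If $n>\sqrt\gamma$, then $n\ge\delta^{-2}\gamma^{1/10}\gtrsim L/\delta^2\gtrsim\Psi(M)$. Otherwise Lemma~\ref{lem:growth}(b) gives $nI_n(M)\ge L/40$ for every prior of Step Two. We use three of them.

First take $\beta_1^2=6\delta^2/\lambda_1$ and all other $\beta_j=0$. Then \eqref{eq:free} gives $n\gtrsim L\|\Sigma_P\|/\delta^2$.

Next take $\beta_j^2=6\delta^2\lambda_j/\sum_{i\le K}\lambda_i^2$. By \eqref{eq:half}, $\sum\beta_j^4\le72\delta^4/\|\Sigma_P\|_{\HS}^2$. Then \eqref{eq:free} gives $n\gtrsim\sqrt L\,\|\Sigma_P\|_{\HS}/\delta^2$.

Finally take all $\beta_j$ equal, so that $\beta^2\le12\delta^2/\Lambda$. The first bound in \eqref{eq:limited} gives $n\gtrsim\Lambda L/(M\delta^2)$. It remains to show that
\begin{equation}\label{eq:last}
n\gtrsim\frac\Lambda{\delta^2}\sqrt{\frac LM}.
\end{equation}
If $M\ge\Lambda^2/\|\Sigma_P\|_{\HS}^2$, this follows from the second prior. Otherwise $M\le2\Lambda/\lambda_*$ by \eqref{eq:half}. By the second bound in \eqref{eq:limited}, either $n^2\beta^4M\gtrsim L$ or $n\beta^4R^2M^2\gtrsim L$. The first case gives \eqref{eq:last} directly. In the second case,
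\[
n\gtrsim\frac{L\Lambda^2\lambda_*}{\delta^4M^2}
\ge\frac\Lambda{\delta^2}\sqrt{\frac LM}\cdot\frac{\Lambda\lambda_*}{\delta^2M^{3/2}}
\gtrsim\frac\Lambda{\delta^2}\sqrt{\frac LM}\cdot\frac{\lambda_*^{5/2}}{\delta^2\sqrt\Lambda}.
\]
The last factor is at least $1$ by the assumption on $\delta$. This proves the lower bound.

\subsection{Step Five: Attaining the Bound}

Let $Q\in\mathcal Q_\delta$. Since $0\le dQ/dP\le2$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:ratio}
\Var_Qf\le2\Var_Pf,\qquad(\E_Qf-\E_Pf)^2\le\Var_Pf .
\end{equation}
Hence $\Sigma=\Sigma_P+\Sigma_Q\preceq3\Sigma_P$ and $\delta^2\le\Delta^2\le\|\Sigma_P\|$. When $\Lambda\ge1/10$ and $r=M$, this gives $n_F\lesssim\Psi(M)\lesssim L/\delta^2$. The claim about the feature scan follows from Theorem~\ref{thm:scan}.

For general $k$ and $P$, we construct features from $P$. Let $e_1,\dots,e_m$ be the eigenvectors of $\Sigma_P$ with eigenvalue at least $\delta^2/2$, so that $m\le2/\delta^2$. Put $y=(\E_Qe_j-\E_Pe_j)_{j\le m}$. By \eqref{eq:ratio}, the orthogonal complement of these eigenvectors contributes at most $\delta^2/2$ to $\Delta^2$. Thus $\rho:=\|y\|^2$ satisfies $\delta^2/2\le\rho\le\|\Sigma_P\|$.

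Let $\omega$ be uniform on $\{-1,1\}^m$, and define
\[
g_\omega(x,x')=\sum_{j\le m}\omega_j\{e_j(x)-e_j(x')\},\qquad |g_\omega|\le2\sqrt m\le3/\delta .
\]
Round $g_\omega$ without bias to one of the two nearest points of $\delta\mathbb Z$. Let $\Sigma'$ be the matrix $(\langle e_i,\Sigma e_j\rangle)_{i,j\le m}$. In the notation of \eqref{eq:expand},
\[
\mu_i=\langle\omega_i,y\rangle,\qquad c_{ij}=\langle\omega_i,\Sigma'\omega_j\rangle,\qquad v_i\le\langle\omega_i,\Sigma'\omega_i\rangle+\delta^2 .
\]
Therefore $\E\mu_1^2=\rho$, $\E\mu_1^4\le3\rho^2$, $\E[\mu_1\mu_2c_{12}]=\langle y,\Sigma'y\rangle$ and $\E c_{12}^2=\|\Sigma'\|_{\HS}^2$.

Diagonalizing $\Sigma'$ and applying the inequalities of Minkowski and Khintchine gives $(\E v_i^4)^{1/4}\lesssim\tr\Sigma'+\delta^2\lesssim\Lambda$. By H\"older's inequality, $\E[\mu_1^2v_1]\lesssim\rho\Lambda$ and $\E[\mu_1^2v_iv_j]\lesssim\rho\Lambda^2$. With $r=M$ features, \eqref{eq:expand} shows that $\E U^2\le3\rho^2$ and that \eqref{eq:moments} holds with
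\[
a=C(\|\Sigma_P\|+\Lambda/M),\qquad h=C(\|\Sigma_P\|_{\HS}^2+\Lambda^2/M).
\]

With $b=\log(2\gamma)$, it follows that $8A/\rho\le C\Psi(M)$ uniformly over $\mathcal Q_\delta$. Run the window test on consecutive windows of the single length $n=2\lceil C\Psi(M)\rceil$, with new features in each. The ARL is at least $\gamma$, as in Appendix~\ref{app:scan}. Lemma~\ref{lem:redraw}(b) gives $\EDD\le17n\lesssim\Psi(M)$. The state consists of $M$ integer counters of magnitude at most $4n/\delta^2$, and two integer accumulators. Since $n\lesssim L/\delta^2$, it takes $O(M\ell)$ bits. \qed

\section{PROOF OF THEOREM \ref{thm:holder} AND COROLLARY \ref{cor:unif}}\label{app:holder}

\subsection{A Finite Alphabet}

Let $P$ be uniform on $\{1,\dots,K\}\times\{-1,1\}$. For $\zeta$ uniform on $\{-1,1\}^K$ and $\varepsilon\le1/2$, let $Q_\zeta(j,e)=(1+\varepsilon\zeta_je)/(2K)$. This is the model of Lemma~\ref{lem:growth}, with $\psi_j(i,e)=\sqrt K\,e\,\mathbf 1\{i=j\}$ and $w=\varepsilon\zeta/\sqrt K$.

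\begin{lemma}[Prediction on a finite alphabet]\label{lem:cells}
In this model,
\[
I_n(M)\lesssim\frac{\varepsilon^2}K\min\Big\{K,\ n\varepsilon^2,\ M,\ M\varepsilon^2\Big(1+\frac nK\Big)\log^2(2K)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $N_j$ be the sum of the signs observed in cell $j$. The posterior mean of $\zeta_j$ given all the data is $Y_j=\tanh(N_j\operatorname{artanh}\varepsilon)$. So $\E[\zeta\mid S]=\E[Y\mid S]$ and $|Y_j|\le\min(1,\varepsilon|N_j|)$.

Given $\zeta$, the sum $N_j$ has mean $n\varepsilon\zeta_j/K$ and variance at most $n/K$, and its terms are bounded by $1$. Let $\tilde N_j$ be $N_j$ minus this mean. Using $\min(1,x)^2\le x$, we get
\[
Y_j^2\le2n\varepsilon^2/K+2\varepsilon^2\tilde N_j^2 .
\]
It follows that $\E\|Y\|^2\le\min(K,4n\varepsilon^2)$, which gives the first two bounds. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:maxY}
\E\max_jY_j^2\lesssim\min\{1,\ \varepsilon^2(1+n/K)\log^2(2K)\}.
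\end{equation}

Let $\sigma_j$ be the sign of $N_j$, chosen by an independent fair coin when $N_j=0$. Let $\mathcal N=(|N_j|)_{j\le K}$. The mixture is invariant under reversing all signs in any one cell, so $\sigma$ is uniform on $\{-1,1\}^K$ given $\mathcal N$. Applying \eqref{eq:jensen} and Hoeffding's lemma conditionally on $\mathcal N$ gives
\[
\E\big[\|\E[\sigma\mid S,\mathcal N]\|^2\,\big|\,\mathcal N\big]\le2M .
\]
Now $Y_j=\sigma_j|Y_j|$, and $|Y_j|$ is a function of $\mathcal N$. Therefore
\[
\E\|\E[Y\mid S]\|^2\le\E\|\E[Y\mid S,\mathcal N]\|^2\le2M\,\E\max_jY_j^2 .
\]
Together with \eqref{eq:maxY}, this gives the last two bounds.
\end{proof}

Put $M'=M\log^2(2K)$. By the lemma, $nI_n(M)\gtrsim L$ implies
\begin{equation}\label{eq:cells}
n\gtrsim\frac L{\varepsilon^2}+\frac{\sqrt{KL}}{\varepsilon^2}+\frac{KL}{M\varepsilon^2}+\min\Big\{\frac K{\varepsilon^2}\sqrt{\frac L{M'}},\ \frac{KL}{M'\varepsilon^4}\Big\}.
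\end{equation}

\subsection{Proof of Theorem \ref{thm:holder}}

(a) Fix a nonzero smooth function $f_0$, supported in the interior of the unit cube, with $\int f_0=0$ and $|f_0|\le1$. Cut $[0,1]^d$ into $N^d$ equal cubes, where $N=\lfloor c\varepsilon^{-1/s}\rfloor$. Let $f_j$ be the copy of $f_0$ on cube $j$ obtained by rescaling its argument. With $\varepsilon'=\varepsilon/\|f_0\|_2$, put
\[
q_\zeta=1+\varepsilon'\sum_j\zeta_jf_j .
\]
Then $\|q_\zeta-1\|_2=\varepsilon$, and $q_\zeta\in\mathcal H$ when $c$ and $\varepsilon$ are small.

From a letter $(j,e)$, draw a point of cube $j$ with density proportional to $1+ef_j$. This turns the finite model with parameters $(N^d,\varepsilon')$ into the pair $(1,q_\zeta)$, and it needs no memory. So an $M$-bit detector for the densities is also one for the finite model.

Let $D$ be its largest delay over $\zeta$, which we may assume finite, and let $n=\lceil2D\rceil$. If $n>\sqrt\gamma$, then $n\gtrsim KL/\varepsilon^2\gtrsim\Phi(1)$. Otherwise Lemma~\ref{lem:growth}(b) gives \eqref{eq:cells} with $(N^d,\varepsilon')$ in place of $(K,\varepsilon)$. These parameters agree up to constant factors, which proves (a).

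(b) We use the histogram approximation of Ingster and Suslina (2003) and Arias-Castro, Pelletier and Saligrama (2018), and include its proof. Let $N$ be a multiple of $\lceil s\rceil$. Let $\Pi$ replace a function by its averages over the $N^d$ equal cubes, which we call cells. Group the cells into larger cubes with $\lceil s\rceil$ cells on each side.

On each larger cube, $f=p-q$ differs by $O(N^{-s})$ from a polynomial of degree less than $\lceil s\rceil$. The map $\Pi$ is injective on such polynomials. In one variable, $\lceil s\rceil$ vanishing averages force $\lceil s\rceil$ roots, and the general case follows by taking tensor products. By scaling, $\Pi$ is bounded below on these polynomials by a constant independent of $N$. Hence
\[
\|\Pi f\|_2\ge c\|f\|_2-CN^{-s}.
\]
Choose $N$ of order $\varepsilon^{-1/s}$, large enough that $\|\Pi f\|_2\gtrsim\varepsilon$.

Let $k(x,y)$ indicate that $x$ and $y$ lie in the same cell. Independent fair signs on the cells are bounded random features for $k$. We have $\Delta^2=N^{-d}\|\Pi f\|_2^2\gtrsim\varepsilon^2/K$. Each cell has probability at most $A_0N^{-d}$ under either law, so $\|\Sigma\|\lesssim1/K$ and $\|\Sigma\|_{\HS}^2\le\|\Sigma\|\tr\Sigma\lesssim1/K$. Let $r$ be the least power of two with $r\ge M$. Then
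\[
n_F\lesssim\frac{L+\sqrt{KL}+KL/M+K\sqrt{L/M}}{\varepsilon^2},\qquad
n_B\lesssim\frac{L+\sqrt{KL}}{\varepsilon^2}+\frac{KL}{M\varepsilon^4}.
\]
The first bound is $O(\Phi(M))$ when $M\le L\varepsilon^{-4}$, and the second is $O(\Phi(M))$ otherwise. Apply Theorem~\ref{thm:scan} with $J=\lceil C\log(L/\varepsilon)\rceil$. The block scan stores only cell indices and integer sums, so either scan uses $O(MJ^2)$ bits. \qed

\subsection{Proof of Corollary \ref{cor:unif}}

Each $Q_\zeta$ is at total variation distance $\varepsilon/2$ from $P$. By Pinsker's inequality, a tester with errors at most $1/3$ makes the relative entropy in Lemma~\ref{lem:growth}(a) at least $2/9$. The lower bound is then \eqref{eq:cells} with $L=1$.

For the upper bound, simulate the reference points and use $k(x,y)=\mathbf 1\{x=y\}$, with random signs as features and $b=5$. Then $\Delta^2\ge\varepsilon^2/(2K)$. Since $\Delta$ is the Euclidean distance between the two probability vectors,
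\[
\|\Sigma\|_{\HS}\lesssim K^{-1/2}+\Delta,\qquad \|\Sigma\|\le\|\Sigma\|_{\HS}.
\]
Take $r$ to be the least power of two with $r\ge M$, and use a single window length. The features satisfy $\E U^2\le3\rho^2$. By Lemma~\ref{lem:redraw}(b), a feature window of length $O(\sqrt K/\varepsilon^2+K/(\varepsilon^2\sqrt M))$ rejects with probability at least $1/16$. By Lemma~\ref{lem:window}, so does a block window of length $O(\sqrt K/\varepsilon^2+K/(\varepsilon^4M))$. Under the uniform law each rejects with probability at most $e^{-5}<1/100$. A constant number of repetitions of the shorter test separates the two cases, using $O(M\log(K/\varepsilon))$ bits. \qed

\end{document}
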